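# Singular-Value Clipping: Global Convergence at a Sharp Rate for Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) proved that gradient descent on a pyramidal linear network of depth $L$ converges geometrically, provided the inputs are linearly independent and the singular values of every layer stay in a band $[\mu,\tau]$ throughout training. Their iteration bound has order $L\tau^{2L}\mu^{-2L}\log(1/\epsilon)$. We show that the spectral condition can be enforced instead of assumed. If singular values are clipped after each step, with one layer exempt from the lower bound, the loss converges geometrically to its global minimum from every initialization. The input matrix is arbitrary, and the least-squares solution need only have norm below $\tau^L$. For full-rank targets and $\mu<1<\tau$, we also improve the iteration bound to
$$O\big(L\tau^{2L}(\mu^{-L}+\log(1/\epsilon))\big),$$
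and prove a matching lower bound for every constant step size that guarantees descent. The improved bound covers the unclipped trajectories of the original theorem. Finally, we prove an $O(1/t)$ rate for every smooth convex loss.

## 1 Introduction

Many training methods act directly on the singular values of the weights. Examples include singular value bounding (Jia et al., 2017), spectral normalization (Miyato et al., 2018), and the polynomial preconditioning (PC) layer of Wang et al. (2026). Their common premise is that well-conditioned layers make a deep network easier to optimize.

Theorem 1 of Wang et al. supports this premise for deep linear networks: as long as the iterates stay in a region $\mathcal R$ of well-conditioned weights, the loss contracts at each step. The theorem does not say how to keep the iterates in $\mathcal R$, and its proof does not cover steps modified for that purpose. It also charges the worst-case attenuation $\mu^{2L}$ at every iteration. Two questions remain.

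> *(i) Can the spectral condition be enforced without creating new places for the algorithm to stall?*
>
> *(ii) How does the worst-case iteration count really depend on the spectral bounds?*

We answer both for pyramidal linear networks.

- **Convergence from every initialization.** Gradient descent with singular-value clipping converges geometrically to the global minimum value (Theorem 1). Nothing is assumed about the trajectory, the initial loss, balancedness, or the rank of the data, and no extra width is needed. With a narrow band, $O(L\log(1/\epsilon))$ steps suffice for every target (Corollary 1).

- **A sharp rate.** For full-rank targets, the product $\mu^{-2L}\log(1/\epsilon)$ can be replaced by the sum $\mu^{-L}+\log(1/\epsilon)$. For the clipped method the resulting bound is optimal up to a factor independent of $L$ and $\epsilon$. In the original unclipped setting it is optimal up to a factor $L$ in the first term (Theorem 2).

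- **General convex losses.** For any smooth convex loss, including cross-entropy, the clipped method approaches the best value allowed by the upper bounds at rate $O(1/t)$ (Theorem 3).

## 2 Motivation: From an Assumed Spectrum to an Enforced One

**Gradient descent need not stay well-conditioned.** Consider a network of width one whose product has the wrong sign. Some weight must change sign before the target can be fitted. With small steps, a successful trajectory therefore leaves $\mathcal R$.

**Why clipping every layer fails.** In the same example, a lower bound on all layers blocks the sign change. One layer has to be allowed to become singular. We will see that this single exemption is enough, even though the exempt layer keeps its upper bound and so generally cannot fit the target alone.

**Why small singular values should cost less.** On $\mathcal R$, the gradient can be as small as about $\mu^L$ times the residual. If it stayed that small, a constant drop in the loss would take continuous time $\mu^{-2L}$. We show that it can be that small only while the loss is within about $\mu^L$ of one of finitely many values. Crossing such a window takes time about $\mu^{-L}$.

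## 3 Gradient Descent with Singular-Value Clipping

Let $\theta=(W_1,\dots,W_L)$, with $W_l\in\mathbb R^{d_l\times d_{l-1}}$ and end-to-end matrix $W=W_L\cdots W_1$. Fix bounds $0<\mu_l\le\tau_l$ with $\tau_l\ge1$, and an exempt layer $r$. Put $I_l=[\mu_l,\tau_l]$ for $l\ne r$ and $I_r=[0,\tau_r]$. Define
$$
\begin{aligned}
\mathcal R&=\{\theta:\text{ for all } l,\text{ the singular values of }W_l\text{ lie in }[\mu_l,\tau_l]\},\\
\mathcal S&=\{\theta:\text{ for all } l,\text{ the singular values of }W_l\text{ lie in }I_l\}\supseteq\mathcal R .
\end{aligned}
$$
Here a $p\times q$ matrix has $\min(p,q)$ singular values. The map $\operatorname{clip}_l$ computes a thin SVD and moves each singular value to the nearest point of $I_l$. If the SVD is not unique, any choice is allowed.

**Algorithm 1 (Clipped gradient descent).** Given a loss $\mathcal L$, a step size $\eta>0$ and $\theta(0)\in\mathcal S$, iterate
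$$W_l(t+1)=\operatorname{clip}_l\big(W_l(t)-\eta\nabla_{W_l}\mathcal L(\theta(t))\big),\qquad l=1,\dots,L.$$

An arbitrary starting point enters $\mathcal S$ after one clip. If plain gradient descent stays in $\mathcal S$, clipping changes nothing and the two methods coincide.

## 4 Theory: How Fast Is Training with a Controlled Spectrum?

**Setting.** We use a slightly weaker form of the architectural assumption of Wang et al.

**Assumption 1 (Pyramidal architecture).** The index $r\in\{1,\dots,L\}$ satisfies $d_0\le\dots\le d_{r-1}$ and $d_r\ge\dots\ge d_L$.

Let $X\in\mathbb R^{d_0\times n}$ be nonzero, let $Y\in\mathbb R^{d_L\times n}$, and let $\mathcal L(\theta)=\frac12\|WX-Y\|_F^2$. The minimum-norm least-squares solution is $W^\star=YX^+$. The excess over the unconstrained global minimum is
$$\mathcal E(\theta)=\tfrac12\|(W-W^\star)X\|_F^2,\qquad \mathcal E_t=\mathcal E(\theta(t)).$$

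Let $a$ and $b$ be the smallest nonzero and the largest singular value of $X$, and put $\kappa_X=b/a$. Let $k=\min(d_L,\operatorname{rank}X)$, and let $s_1\ge\dots\ge s_k\ge0$ be the $k$ largest singular values of $W^\star X$. We call the target *full rank* if $s_k>0$, which holds for almost every $Y$. Define
$$\mathcal C=\Big\{\tfrac12\textstyle\sum_{i\in I}s_i^2:\ I\subseteq\{1,\dots,k\}\Big\}.$$

The spectral bounds enter through
$$\tau=\max_l\tau_l,\qquad \bar\tau=\prod_l\tau_l,\qquad \bar\mu=\tau_r\prod_{l\ne r}\mu_l,\qquad \bar\kappa=\frac{\bar\tau}{\bar\mu}=\prod_{l\neq r}\frac{\tau_l}{\mu_l}.$$
Finally, set
$$\beta=Lb\bar\tau(b\bar\tau+\rho_0),\qquad \rho_0=\min\big\{\sqrt{2\mathcal E_0},\ b(\bar\tau+\|W^\star\|_2)\big\}.$$

**Theorem 1 (Geometric convergence with short plateaus).** *Let Assumption 1 hold, and consider either of the following cases.*

- ***(A) Enforced spectrum.*** *We have $\|W^\star\|_2<\bar\tau$, and Algorithm 1 is run from any $\theta(0)\in\mathcal S$ with $\eta\le1/(2\beta)$. Put $\Lambda=\log(\bar\tau/\|W^\star\|_2)\in(0,\infty]$ and $\Gamma=8+2k/\Lambda$.*
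- ***(B) Assumed spectrum.*** *Plain gradient descent is run with $\eta\le1/\beta$, and $\theta(0),\dots,\theta(T)\in\mathcal S$. Put $\Gamma=1$.*

*Let $\gamma=\eta/(9\Gamma\tau^2)$. For every $t\ge1$, with $t\le T$ in case (B), the following hold.*

*(i) The excess loss contracts:*
$$\mathcal E_t\le\frac{\mathcal E_{t-1}}{1+2\gamma a^2\bar\mu^2}.$$

*(ii) If $\mathcal E_t>\epsilon>0$, then*
$$t\le|\mathcal C|\left(3+\frac{8\sqrt k\,\kappa_X}{\gamma a\bar\mu\sqrt\epsilon}\right).$$

*(iii) If $\mathcal E_{t-1}\le s_k^2/8$, then*
$$\mathcal E_t\le\frac{\mathcal E_{t-1}}{1+\gamma s_k^2/(2\kappa_X^2)}.$$

Our $\beta$ is at most the smoothness constant of Wang et al., so case (B) contains every trajectory their theorem covers. Part (i) is an estimate of their type. Part (ii) involves $\bar\mu$ in place of $\bar\mu^2$, and part (iii) does not involve the lower bounds at all. Case (A) has no hypothesis on the trajectory.

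**Proof sketch.** Each step lowers the loss in proportion to the squared norm of the part of the gradient that clipping does not cancel. The main task is to show that clipping cannot cancel too much. The matrices $(\nabla_{W_l}\mathcal L)^\top W_l$ have the same nonzero eigenvalues for all $l$. If the gradient at layer $r$ were almost entirely cancelled, and little survived elsewhere, one eigenvector would be stretched by almost $\tau_l$ in every layer. The eigenvector equation limits its total stretch to $\|W^\star\|_2<\bar\tau$, a contradiction. The gradient at layer $r$ then gives (i). The gradients at layers $1$ and $L$ give (iii), and they also bound the distance from $\mathcal E$ to $\mathcal C$, which leads to (ii). Appendix B has the full proof.

**Dependence on the spectral bounds.** Let $T(\epsilon)=\min\{t:\mathcal E_t\le\epsilon\}$ and $\log_+=\max(\log,0)$.

**Corollary 1 (Iteration complexity).** *Let Assumption 1 hold, let $\bar\tau\ge2\|W^\star\|_2$, and let $0<\epsilon\le1/2$. Run Algorithm 1 from any $\theta(0)\in\mathcal S$ with $\eta=1/(6Lb^2\bar\tau^2)$.*

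*(a) If the target is full rank, then for a constant $C$ depending only on $(X,Y)$,*
$$T(\epsilon)\le C\,L\tau^2\bar\tau^2\Big(\frac1{\bar\mu}+\log\frac1\epsilon\Big).$$

*(b) For every target,*
$$T(\epsilon)\le1+\big(1+300\,kL\tau^2\kappa_X^2\bar\kappa^2\big)\log_+(\mathcal E_0/\epsilon).$$
*In particular, the choice $\tau_l=\max(1,2\|W^\star\|_2)^{1/L}$ and $\mu_l=\tau_l/(1+1/L)$ gives $T(\epsilon)\le C'L\log(1/\epsilon)$, with $C'$ depending only on $(X,Y)$.*

The constant in (a) contains the factor $|\mathcal C|\le2^k$. This factor is $2$ for scalar outputs. It is at most $n+1$ for linearly independent inputs with one-hot labels, because the nonzero $s_i^2$ are then the class sizes.

**The rate is sharp.** For a fixed common band with $\mu<1<\tau$, part (a) is the bound stated in the abstract. It cannot be improved.

**Theorem 2 (Matching lower bound).** *Fix $0<\mu<1<\tau$, and let $\mu_l=\mu$ and $\tau_l=\tau$ for all $l$. There are $c>0$ and $L_0$, depending only on $\mu$ and $\tau$, with the following property. For $L\ge L_0$, take widths $(1,3,\dots,3,2)$, $r=1$, $X=1$ and $Y=(1,0)^\top$. Put $\eta_L=2/(L\tau^{2L-2})$, and let $0<\epsilon<1/8$.*

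*(i) If $\eta>\eta_L$, some plain gradient step from $\mathcal R$ into $\mathcal R$ increases the loss.*

*(ii) If $\eta\le\eta_L$, there is $\theta(0)\in\mathcal R$ with $\mathcal E_0\le2$ from which Algorithm 1 has*
$$T(\epsilon)\ge c\,L\tau^{2L}\big(\mu^{-L}+\log(1/\epsilon)\big).$$

*(iii) If $\eta\le\eta_L$, there is a plain gradient descent trajectory with $\mathcal E_0\le2$ that stays in $\mathcal R$ forever and has*
$$T(\epsilon)\ge c\,\tau^{2L}\big(\mu^{-L}+L\log(1/\epsilon)\big).$$

**The hypotheses are needed.** Every least-squares solution $W$ satisfies $WXX^+=W^\star$. Hence $\mathcal S$ contains no unconstrained minimizer when $\|W^\star\|_2>\bar\tau$. The two structural hypotheses of case (A) cannot be dropped either.

**Proposition 1 (Obstructions).** *Let $\mu_l<1\le\tau_l$ for all $l$. In each situation below there is a one-sample problem with $\|W^\star\|_2<\bar\tau$ for which zero loss is feasible, but the clipped iteration has a fixed point of positive loss for all small $\eta$.*

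*(a) All layers, including layer $r$, are clipped to $[\mu_l,\tau_l]$. The widths are arbitrary.*

*(b) One layer is exempt, but the widths satisfy Assumption 1 for no $r$.*

**Beyond the squared loss.** The condition on the target can be removed if we compare with the best predictor in $\mathcal B=\{W:\|W\|_2\le\bar\tau\}$. This ball contains every product from $\mathcal S$.

**Theorem 3 (Convex losses).** *Let Assumption 1 hold. Let $\mathcal L(\theta)=f(W)$, where $f$ is convex and differentiable and $\nabla f$ is $\beta_f$-Lipschitz on $\mathcal B$ in Frobenius norm. Put $d=\min(d_0,d_L)$ and $\beta'=L\bar\tau(\beta_f\bar\tau+\max_{\mathcal B}\|\nabla f\|_2)$. For every $\theta(0)\in\mathcal S$, $\eta\le1/(2\beta')$ and $t\ge1$, Algorithm 1 satisfies*
$$\mathcal L(\theta(t))-\min_{\mathcal B}f\le\frac{1458\,dL\tau^2\bar\kappa^2}{\eta t}.$$

## 5 Related Work

**Weight-spectrum control.** The region $\mathcal R$ and the use of the widest layer to obtain a Polyak–Łojasiewicz (PL) inequality come from Wang et al. (2026). Clipping singular values to a band is the operation of Jia et al. (2017). Our contribution is its convergence analysis.

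The idea of exempting one layer appears in Qin, Tan and Zhu (2023). They keep all other layers orthonormal and prove that Riemannian gradient descent needs $O(L^2\log(1/\epsilon))$ steps on whitened data when started near a solution. Bartlett, Helmbold and Long (2018) analyze a projection applied to the whole product, for identity initialization and targets with positive definite symmetric part. In contrast, Theorem 1 allows every initialization and general data, and all layers remain subject to upper bounds.

**Convergence of unconstrained linear networks.** Explicit rates are known under conditions on the initialization:

- approximate balancedness with a deficiency margin (Arora et al., 2019);
- large width with random weights (Du and Hu, 2019; Hu, Xiao and Pennington, 2020), where the iteration count can be independent of depth;
- the zero-asymmetric initialization, which gives $O(L^3\log(1/\epsilon))$ steps for every target (Wu, Wang and Ma, 2019);
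- imbalance or related conserved margins (Xu et al., 2025; Zhang and Peyré, 2026).

The deep residual result of Zhang and Peyré assumes a norm bound along the trajectory. Nguegnang, Rauhut and Terstiege (2024) prove convergence to a critical point from general initializations. Shamir (2019) proves exponential lower bounds in one dimension, and our first two slow trajectories use the same scalar mechanism.

**Landscapes and gradient inequalities.** The description of critical values through subsets of singular values goes back to Baldi and Hornik (1989). Lemma 3(b) is a quantitative version that needs no spectral gap and is uniform in depth. Hardt and Ma (2017), Yun, Sra and Jadbabaie (2018), and Laurent and von Brecht (2018) give conditions under which unconstrained critical points or local minima are global. We must also control points on the boundary of a nonconvex constraint set.

Elhishi, Roux and d'Aspremont (2026) use the first and last layers to prove a local PL inequality for full-rank matrix factorization. Lemma 3(c) is that argument with general inputs, and we do not claim it as new. Their inequalities apply at small loss, whereas Theorem 1(ii) bounds the time needed to get there.

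**Tools.** Lemma 1 is the standard sufficient-decrease argument for nonconvex projections (Attouch, Bolte and Svaiter, 2013). Identity (1) below underlies the balancedness law (Arora, Cohen and Hazan, 2018; Du, Hu and Lee, 2018). The use of a Schur basis in Lemma 2 follows Kahan (1975).

## 6 Conclusion and Limitations

In pyramidal linear networks, a spectral band can be enforced by clipping without losing global convergence. For full-rank targets, the small singular values affect only a transient, whose worst-case length scales as $1/\bar\mu$.

Our results concern linear networks and exact clipping. They do not analyze the polynomial PC layer itself, and we report no experiments. Sharpness refers to the dependence on $L$ and $\epsilon$, for fixed data, a fixed band and constant step sizes that guarantee descent. We do not know whether $|\mathcal C|$ can be replaced by a polynomial in $k$. When it is large, Corollary 1(b) may be the better bound. For unclipped trajectories, a factor $L$ separates the upper and lower bounds on the transient.

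## References

- S. Arora, N. Cohen, N. Golowich, W. Hu. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019.
- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Programming* 137, 2013.
- P. Baldi, K. Hornik. Neural networks and principal component analysis. *Neural Networks* 2, 1989.
- P. Bartlett, D. Helmbold, P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. ICML, 2018.
- S. Du, W. Hu. Width provably matters in optimization for deep linear neural networks. ICML, 2019.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
- A. Elhishi, C. Roux, A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289, 2026.
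- M. Hardt, T. Ma. Identity matters in deep learning. ICLR, 2017.
- W. Hu, L. Xiao, J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. ICLR, 2020.
- K. Jia, D. Tao, S. Gao, X. Xu. Improving training of deep neural networks via singular value bounding. CVPR, 2017.
- W. Kahan. Spectra of nearly Hermitian matrices. *Proc. Amer. Math. Soc.* 48, 1975.
- T. Laurent, J. von Brecht. Deep linear networks with arbitrary loss: all local minima are global. ICML, 2018.
- L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11, 1960.
- T. Miyato, T. Kataoka, M. Koyama, Y. Yoshida. Spectral normalization for generative adversarial networks. ICLR, 2018.
- G. M. Nguegnang, H. Rauhut, U. Terstiege. Convergence of gradient descent for learning linear neural networks. *Adv. Contin. Discrete Models*, 2024.
- Z. Qin, X. Tan, Z. Zhu. Convergence analysis for learning orthonormal deep linear neural networks. arXiv:2311.14658, 2023.
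- O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.
- S. Wang, T. Fang, H. Zhang, Y. Zhang, K. Zhao, A. Schwing, R. Sun. PC layer: polynomial weight preconditioning for improving LLM pre-training. arXiv:2606.06470, 2026.
- L. Wu, Q. Wang, C. Ma. Global convergence of gradient descent for deep linear residual networks. NeurIPS, 2019.
- Z. Xu, H. Min, S. Tarmoun, E. Mallada, R. Vidal. A local Polyak–Łojasiewicz and descent lemma of gradient descent for overparametrized linear models. arXiv:2505.11664, 2025.
- C. Yun, S. Sra, A. Jadbabaie. Global optimality conditions for deep neural networks. ICLR, 2018.
- S. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## Appendix A. Notation and Background

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Vectors and tuples of matrices carry the Euclidean norm $\|\cdot\|$.

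We use the following inequality of Mirsky (1960). For matrices $A,B$ of the same size, with singular values in decreasing order,
$$\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|_F^2,\qquad \sum_i|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_*.$$
The first form shows that layerwise clipping returns a nearest point of $\mathcal S$.

Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity. For a loss $\mathcal L(\theta)=f(W)$, put
$$G=\nabla f(W),\qquad \nabla_l=\nabla_{W_l}\mathcal L=W_{L:l+1}^\top G\,W_{l-1:1}^\top,\qquad M_l=W_{l:1}G^\top W_{L:l+1}.$$
Here $M_l$ is defined for $0\le l\le L$, and
$$M_{l-1}=\nabla_l^\top W_l,\qquad M_l=W_l\nabla_l^\top. \tag{1}$$
Hence all the $M_l$ have the same nonzero eigenvalues, with algebraic multiplicity. There are at most $\operatorname{rank}G$ of them.

Call $N=(N_1,\dots,N_L)$ a *multiplier* at $\theta\in\mathcal S$ if each $W_l$ has a thin SVD such that
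$$W_l=\sum_iw_iu_iv_i^\top,\qquad N_l=\sum_i\nu_iu_iv_i^\top,\qquad \nu_i>0\ \Rightarrow\ w_i=\tau_l, \tag{2}$$
and, for $l=r$, every $\nu_i$ is nonnegative. The zero tuple is a multiplier. Given a multiplier, define
$$R_l=\nabla_l+N_l,\qquad g_l=\|R_l\|_F,\qquad g^2=\sum_lg_l^2 .$$

## Appendix B. Proof of Theorem 1

Let $V$ have orthonormal columns spanning the row space of $X$. Replacing $(X,Y)$ by $(XV,W^\star XV)$ preserves $\mathcal E$, its gradient, $W^\star$ and all constants in the theorem. We may therefore assume that $X$ has full column rank and $Y=W^\star X$. The singular values of $Y$ are then $s_1,\dots,s_k$.

Put $P=WX$ and $E=P-Y$. Then $G=EX^\top=(W-W^\star)XX^\top$ has rank at most $k$. Define
$$h(\theta)=\max\{\tau_r\|\nabla_r\|_F,\ \|M_0\|_F,\ \|M_L\|_F\}.$$
The proof has four steps.

- **Step 1** bounds the decrease of the loss from below in terms of $g$.
- **Step 2** bounds $g$ from below in terms of $h$.
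- **Step 3** bounds $h$ from below in terms of the loss.
- **Step 4** solves the resulting scalar recursion.

### B.1 From Smoothness to Descent

**Lemma 1 (Descent).** *Let $\mathcal L(\theta)=f(W)$, with $\nabla f$ being $\beta_f$-Lipschitz on $\mathcal B$. Let $\theta\in\mathcal S$ and $\beta\ge L\bar\tau(\beta_f\bar\tau+\|G\|_2)$. If $\eta\le1/(2\beta)$, the next iterate $\theta^+$ of Algorithm 1 has a multiplier $N$ with*
$$\mathcal L(\theta)-\mathcal L(\theta^+)\ge\frac\eta9\|\nabla\mathcal L(\theta^+)+N\|^2 .$$
*If $\eta\le1/\beta$ and $\theta-\eta\nabla\mathcal L(\theta)\in\mathcal S$, the same holds with $N=0$.*

*Proof.* Let $\pi(\theta)=W$, and let $\mathcal U\supseteq\mathcal S$ be the convex set on which $\|W_l\|_2\le\tau_l$ for all $l$. Expand the derivatives of the product, and use $\tau_l\ge1$, $\|AB\|_*\le\|A\|_F\|B\|_F$ and $\sum_l\|\Delta_l\|_F\le\sqrt L\|\Delta\|$. On $\mathcal U$ this gives
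$$\|D\pi[\Delta]\|_F\le\sqrt L\,\bar\tau\|\Delta\|,\qquad \|D^2\pi[\Delta,\Delta']\|_*\le L\bar\tau\|\Delta\|\|\Delta'\|. \tag{3}$$
For $\theta'\in\mathcal U$ and $G'=\nabla f(\pi(\theta'))$, we have
$$\langle\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta),\Delta\rangle=\langle G'-G,D\pi(\theta')[\Delta]\rangle+\langle G,(D\pi(\theta')-D\pi(\theta))[\Delta]\rangle .$$
By (3),
$$\|\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta)\|\le\beta\|\theta'-\theta\|. \tag{4}$$
Now take $\Delta=\theta^+-\theta$. Integrating (4) along the segment gives
$$\mathcal L(\theta^+)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\Delta\rangle+\tfrac\beta2\|\Delta\|^2 .$$

Since $\theta^+$ is at least as close to $\theta-\eta\nabla\mathcal L(\theta)$ as $\theta$ is, we have $\langle\nabla\mathcal L(\theta),\Delta\rangle\le-\|\Delta\|^2/(2\eta)$. For $\eta\le1/(2\beta)$, the loss therefore drops by at least $\|\Delta\|^2/(4\eta)$.

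By the definition of clipping, $N=(\theta-\eta\nabla\mathcal L(\theta)-\theta^+)/\eta$ is a multiplier at $\theta^+$. By (4),
$$\|\nabla\mathcal L(\theta^+)+N\|\le(\beta+1/\eta)\|\Delta\|\le\frac{3\|\Delta\|}{2\eta}.$$
This proves the first claim.

In the unclipped case, the drop is at least $\frac\eta2\|\nabla\mathcal L(\theta)\|^2$, and (4) gives $\|\nabla\mathcal L(\theta^+)\|\le2\|\nabla\mathcal L(\theta)\|$. This proves the second claim. ∎

### B.2 From the Clipped Gradient to the True Gradient

The next lemma is the main step. Its constant depends on neither the lower bounds $\mu_l$ nor the conditioning of $X$, and it contains no factor of $L$.

**Lemma 2 (Clipping cannot cancel the gradient).** *Suppose $\|W^\star\|_2<\bar\tau$. For every $\theta\in\mathcal S$ and every multiplier at $\theta$,*
$$h(\theta)^2\le(8+2k/\Lambda)\,\tau^2g^2 .$$

*Proof.* **The common eigenvalues.** Let $\lambda\in\mathbb C$ be an eigenvalue of $-M_0$ with $\operatorname{Re}\lambda>0$. We claim that
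$$|\lambda|^2\le\frac{\tau^2g^2}{2\Lambda}. \tag{5}$$
Let $x_0\in\mathbb C^{d_0}$ be a unit eigenvector, and put $x_l=W_{l:1}x_0$.

We first bound $\|x_L\|$ from above. With $z=(W-W^\star)^\top x_L$, the eigenvector equation reads $XX^\top z=-\lambda x_0$. Hence
$$\|x_L\|^2-x_L^*W^\star x_0=z^*x_0=-\|X^\top z\|^2/\lambda .$$
The right side has nonpositive real part, so
$$\|x_L\|\le\|W^\star\|_2. \tag{6}$$

Next we bound the stretch of each layer from below. We have
$$\nabla_l^\top x_l=W_{l-1:1}M_0x_0=-\lambda x_{l-1}.$$
Substituting $\nabla_l=R_l-N_l$ gives
$$(\lambda I-N_l^\top W_l)\,x_{l-1}=-R_l^\top x_l. \tag{7}$$

Complete the vectors $v_i$ in (2) to an orthonormal basis, and set $w_i=\nu_i=0$ for the added vectors. In this basis, $N_l^\top W_l$ is diagonal with entries $\nu_iw_i$. Let $\Pi$ be the orthogonal projection onto the span of those $v_i$ with $w_i<\tau_l$. For these indices $\nu_iw_i\le0$, so $|\lambda-\nu_iw_i|\ge|\lambda|$. Thus (7) gives
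$$|\lambda|\,\|\Pi x_{l-1}\|\le g_l\|x_l\|.$$
The remaining indices have $w_i=\tau_l$, so $\tau_l\|(I-\Pi)x_{l-1}\|\le\|x_l\|$. Together,
$$\|x_{l-1}\|^2\le\frac{\|x_l\|^2}{\tau_l^2}\Big(1+\frac{\tau_l^2g_l^2}{|\lambda|^2}\Big).$$
Chaining these inequalities over $l$ and using (6), we obtain
$$1\le\frac{\|W^\star\|_2^2}{\bar\tau^2}\exp\Big(\frac{\tau^2g^2}{|\lambda|^2}\Big).$$
This is (5). If $W^\star=0$, it shows that no such $\lambda$ exists.

**The exempt layer.** Put $S=N_r^\top W_r$ and $H=R_r^\top W_r$. At layer $r$ every $\nu_i$ is nonnegative, so $S\succeq0$ and $\|S\|_F=\tau_r\|N_r\|_F$. Also $\|H\|_F\le\tau g$, and $-M_{r-1}=S-H$ by (1).

Choose a unitary basis in which $S-H$ is upper triangular, with diagonal entries $\lambda_i$. In this basis $S$ is Hermitian, $S_{ij}=H_{ij}$ for $i>j$, and
$$0\le S_{ii}\le\max(\operatorname{Re}\lambda_i,0)+|H_{ii}|.$$
At most $k$ of the $\lambda_i$ are nonzero, and those with positive real part satisfy (5). Therefore
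$$\|S\|_F^2=\sum_iS_{ii}^2+2\sum_{i>j}|S_{ij}|^2\le\frac{k\tau^2g^2}{\Lambda}+2\|H\|_F^2\le(2+k/\Lambda)\tau^2g^2 .$$
Since $\nabla_r=R_r-N_r$,
$$\tau_r^2\|\nabla_r\|_F^2\le2\tau^2g^2+2\|S\|_F^2\le(6+2k/\Lambda)\tau^2g^2. \tag{8}$$

**The outer layers.** Every real square matrix $M$ satisfies
$$\|M\|_F^2=\operatorname{tr}(M^2)+\tfrac12\|M-M^\top\|_F^2 .$$
Let $M$ be $M_0$ or $M_L$. Since the nonzero eigenvalues are shared,
$$\operatorname{tr}(M^2)=\operatorname{tr}(M_r^2)\le\|M_r\|_F^2\le\tau_r^2\|\nabla_r\|_F^2 .$$
Moreover, $M_0=R_1^\top W_1-N_1^\top W_1$ and $M_L=W_LR_L^\top-W_LN_L^\top$. In each expression the second term is symmetric, so $\|M-M^\top\|_F\le2\tau g$. With (8), this gives $\|M\|_F^2\le(8+2k/\Lambda)\tau^2g^2$. ∎

### B.3 From the True Gradient to the Loss

**Lemma 3 (Gradient inequalities).** *Under Assumption 1, every $\theta\in\mathcal S$ satisfies:*

*(a) $h^2\ge2a^2\bar\mu^2\,\mathcal E$;*

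*(b) $\operatorname{dist}(\mathcal E,\mathcal C)\le\|PE^\top\|_*+\|E^\top P\|_*\le2\sqrt k\,\kappa_X\,h$;*

*(c) $h^2\ge s_k^2\,\mathcal E/(2\kappa_X^2)$, whenever $\mathcal E\le s_k^2/8$.*

*Proof.* (a) We have $\nabla_r=W_{L:r+1}^\top E\,(W_{r-1:1}X)^\top$. By Assumption 1, the matrices $W_l$ for $l<r$ and $W_l^\top$ for $l>r$ have at least as many rows as columns. Each therefore multiplies the length of every vector by at least $\mu_l$. Similarly, $X$ multiplies it by at least $a$. Hence $\tau_r\|\nabla_r\|_F\ge a\bar\mu\|E\|_F$.

(b) Let $Z=[\,P\ \ E\,]$. Since $Y=P-E$,
$$ZZ^\top=YY^\top+PE^\top+EP^\top,\qquad Z^\top Z=\begin{pmatrix}P^\top P&0\\0&E^\top E\end{pmatrix}+\begin{pmatrix}0&P^\top E\\E^\top P&0\end{pmatrix}.$$
Pad all matrices with zeros to a common size. Then $ZZ^\top$ and $Z^\top Z$ have the same eigenvalues. Apply Mirsky's inequality to each identity. It shows that the ordered eigenvalues of the positive semidefinite matrices $\operatorname{diag}(P^\top P,E^\top E)$ and $YY^\top$ differ in $\ell_1$ by at most $2\|PE^\top\|_*+2\|E^\top P\|_*$.

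In this matching, the eigenvalues of $E^\top E$ are paired with distinct positions of the list $(s_1^2,\dots,s_k^2,0,\dots,0)$. They sum to $2\mathcal E$, which proves the first inequality.

Next, $PE^\top=M_L$ and $E^\top P=X^+M_0X$. Hence
$$\|PE^\top\|_F\le h,\qquad\|E^\top P\|_F\le\kappa_Xh. \tag{9}$$
Both matrices have rank at most $k$, which proves the second inequality.

(c) Here $\|E\|_F\le s_k/2$, so $\sigma_k(P)\ge s_k/2$. The matrix $P$ has exactly $k$ columns or exactly $k$ rows. In the first case $\|PE^\top\|_F\ge\frac{s_k}2\|E\|_F$, and in the second $\|E^\top P\|_F\ge\frac{s_k}2\|E\|_F$. Now apply (9). ∎

### B.4 Counting the Iterations

*Proof of Theorem 1.* For the squared loss, $\beta_f=b^2$. If $\theta\in\mathcal S$ and $\mathcal E(\theta)\le\mathcal E_0$, then $\|E\|_2\le\rho_0$, so $\|G\|_2\le b\rho_0$. By induction, Lemma 1 applies at every step and $\mathcal E_t$ is nonincreasing.

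In case (A), Lemma 2 gives $h^2\le\Gamma\tau^2g^2$. In case (B), the multiplier is zero and the same inequality follows from (1). In both cases,
$$\mathcal E_{t-1}-\mathcal E_t\ge\gamma\,h(\theta(t))^2. \tag{10}$$
Parts (i) and (iii) follow from (10) and Lemma 3(a) and (c).

For (ii), suppose $\mathcal E_t>\epsilon$, and put
$$\alpha=\frac{\gamma}{4k\kappa_X^2},\qquad\delta=2\gamma a^2\bar\mu^2\epsilon,\qquad u=\sqrt{\delta/\alpha}.$$
Assign each $j\in\{1,\dots,t\}$ to the point of $\mathcal C$ nearest to $\mathcal E_j$, breaking ties downward. By monotonicity, the indices assigned to a fixed $c\in\mathcal C$ form an interval.

Write $z_j=\mathcal E_j-c$. For $j$ in that interval, (10) and Lemma 3(a) and (b) give
$$z_{j-1}-z_j\ge\max\{\delta,\ \alpha z_j^2\}.$$
Lemma 3(b) also gives $|z_j|\le2k\|P\|_2\|E\|_2\le2kb\bar\tau\rho_0\le2k/\eta$. Since $\alpha\le\eta/(36k)$, we have $\alpha|z_j|\le1$.

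Split the interval into three consecutive groups.

- **Indices with $z_j>u$.** If $j-1$ and $j$ both belong to this group, then
$$\frac1{z_j}-\frac1{z_{j-1}}\ge\frac{\alpha}{1+\alpha z_j}\ge\frac\alpha2. \tag{11}$$
As $0<1/z_j<1/u$, the group has at most $1+2/(\alpha u)$ elements.

- **Indices with $|z_j|\le u$.** Each step lowers $z_j$ by at least $\delta$, so there are at most $1+2u/\delta$ of them.

- **Indices with $z_j<-u$.** For consecutive members, $1/|z_{j-1}|-1/|z_j|\ge\alpha|z_j|/|z_{j-1}|\ge\alpha$. So there are at most $1+1/(\alpha u)$ of them.

The interval thus has at most
$$3+\frac5{\sqrt{\alpha\delta}}=3+\frac{5\sqrt{2k}\,\kappa_X}{\gamma a\bar\mu\sqrt\epsilon}$$
elements. Sum over $c\in\mathcal C$ and use $5\sqrt2<8$. ∎

## Appendix C. Proof of Corollary 1

Since $\bar\tau\ge2\|W^\star\|_2$, we have $\beta\le3Lb^2\bar\tau^2$ and $\Gamma\le8+2k/\log2\le11k$. Thus case (A) applies, with
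$$1/\gamma\le600\,kL\tau^2b^2\bar\tau^2 .$$
We use the inequality $1/\log(1+x)\le1+1/x$ for $x>0$.

For (a), Theorem 1(ii) gives
$$T(s_k^2/8)\le1+|\mathcal C|\Big(3+\frac{8\sqrt{8k}\,\kappa_X}{\gamma a\bar\mu s_k}\Big).$$
By Theorem 1(iii), the number of further steps needed is at most
$$1+\Big(1+\frac{2\kappa_X^2}{\gamma s_k^2}\Big)\log_+\frac{s_k^2}{8\epsilon}.$$
The additive constants are absorbed because $L\tau^2\bar\tau^2\ge1$ and $\log(1/\epsilon)\ge\log2$.

For (b), apply Theorem 1(i) with $1/(2\gamma a^2\bar\mu^2)\le300\,kL\tau^2\kappa_X^2\bar\kappa^2$. For the stated choice of bounds, we have $\bar\kappa\le e$, $\tau\le\bar\tau=\max(1,2\|W^\star\|_2)$ and $\mathcal E_0\le2kb^2\bar\tau^2$. These bounds depend only on the data. ∎

## Appendix D. Proof of Theorem 2

Throughout, $L$ is large in terms of $\mu$ and $\tau$. Here $W\in\mathbb R^2$ and $E=W-e_1$. We write $\mathbb I$ for a rectangular identity matrix of the appropriate size.

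Let $J(\theta)$ be the Jacobian of $\theta\mapsto W$. Then
$$K(\theta):=JJ^\top=\sum_{l=1}^L\|W_{l-1:1}\|^2\,W_{L:l+1}W_{L:l+1}^\top .$$
A plain gradient step changes the residual to
$$E^+=(I-\eta\bar JJ^\top)E, \tag{12}$$
where $\bar J$ is the average of $J$ over the step.

### D.1 Large Steps Increase the Loss

Suppose $\eta>\eta_L$, and choose $\sigma\in(1,\tau)$ with $\eta L\sigma^{2L-2}>2$. Take
$$W_1=\sigma\big(\sigma^{-L},\,0,\,\sqrt{1-\sigma^{-2L}}\big)^\top,\qquad W_l=\sigma\mathbb I\quad(l\ge2).$$
This point is interior to $\mathcal R$. It has $E=0$ and $K=L\sigma^{2L-2}I$.

Since $J$ is onto, there are arbitrarily close points with $E\ne0$. From all sufficiently close such points, the step stays in $\mathcal R$, and (12) gives $\|E^+\|>\|E\|$ by continuity. This proves (i).

### D.2 Three Slow Trajectories

Now let $\eta\le\eta_L$. For large $L$, we have $\eta L\le1$ and $2\eta<\mu$.

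**Run 1: a sign change.** Start from $W_1=-e_1$ and $W_l=\mu\mathbb I$ for $l\ge2$. Put $m=\mu^{L-1}$.

Suppose $W_1=we_1$ with $-1\le w<0$, and the other layers are unchanged. For $l\ge2$,
$$\nabla_l=(mw-1)\,w\,\mu^{L-2}e_1e_1^\top,$$
and the coefficient lies in $(0,2]$. The step lowers the $(1,1)$ entry to a positive value below $\mu$, and clipping restores it. Meanwhile $w$ increases by $\eta m(1-mw)\le2\eta m$. As long as $w<0$ the loss exceeds $1/2$, so
$$T(\epsilon)\ge\frac{\mu^{1-L}}{2\eta}. \tag{13}$$

**Run 2: a plateau inside $\mathcal R$.** Start from $W_l=\mu\mathbb I$ for all $l$. Under plain gradient descent only the $(1,1)$ entries move. They share a value $w$, which evolves by
$$w^+=w+\eta w^{L-1}(1-w^L).$$
Since $1-w^L\le L(1-w)$ and $\eta L\le1$, the value $w$ stays in $[\mu,1]$. The trajectory therefore stays in $\mathcal R$.

While $w\le\mu(1+1/L)$, each increment is at most $e\eta\mu^{L-1}$. During that time $w^L\le e\mu^L\le1/2$, so the loss is at least $1/8$. Hence
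$$T(\epsilon)\ge\frac{\mu^{2-L}}{eL\eta}. \tag{14}$$

**Run 3: a slow final phase inside $\mathcal R$.** Let $\omega=(1+\mu)/2$. Define $\theta^\circ$ by $W_1=e_1$, by $W_l=\operatorname{diag}(1,\omega,\omega)$ for $1<l<L$, and by letting $W_L$ be the first two rows of that matrix. Then $E=0$ and
$$K(\theta^\circ)=\operatorname{diag}(L,q),\qquad 1\le q=\sum_{j=0}^{L-1}\omega^{2j}\le\frac1{1-\omega^2}.$$

For large $L$, the closed ball of radius $\varrho=1/(4L^{3/2}\bar\tau^2)$ about $\theta^\circ$ lies in $\mathcal R$. By (3), every step within this ball satisfies
$$\|\bar JJ^\top-K(\theta^\circ)\|_2\le2L^{3/2}\bar\tau^2\varrho=\tfrac12. \tag{15}$$

Initialize by adding $\zeta=\varrho/(1+2\sqrt L\bar\tau)$ to the $(2,1)$ entry of $W_L$, so that $E(0)=\zeta e_2$. By (12) and (15), each step within the ball multiplies $\|E\|$ by at most $1-\eta/2$. If the iterates up to time $t$ lie in the ball, then
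$$\|\theta(t+1)-\theta^\circ\|\le\zeta+\eta\sqrt L\,\bar\tau\,\zeta\sum_{j\ge0}(1-\eta/2)^j=\varrho .$$
By induction, all iterates lie in the ball.

Write $E=(E_1,E_2)$. If $|E_1|\le|E_2|$, then (12) and (15) give
$$|E_1^+|\le(1-\eta(L-1))|E_2|,\qquad|E_2^+|\ge(1-\eta(q+1))|E_2|.$$
For $L\ge2(q+1)$, the condition $|E_1|\le|E_2|$ is therefore preserved, and $\eta(q+1)\le1/2$. It follows that $\mathcal E_t\ge\frac12\zeta^2e^{-4\eta(q+1)t}$. Since $\log(1/\zeta)=O(L)$, there is $C_1=C_1(\tau)$ with
$$T(\epsilon)\ge\frac{\log(1/\epsilon)-C_1L}{4\eta(q+1)}. \tag{16}$$

**Combining the runs.** All three start in $\mathcal R$ with $\mathcal E_0\le2$. Let $D=\mu^{-L}$ for part (ii), and $D=\mu^{-L}/L$ for part (iii). For large $L$, we have $D\ge2C_1L$.

If $\log(1/\epsilon)\le D$, use (13) for part (ii) and (14) for part (iii). Otherwise use (16). In each case,
$$T(\epsilon)\ge c'\,\frac{D+\log(1/\epsilon)}{\eta}$$
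for some $c'=c'(\mu,\tau)>0$. Finally, $1/\eta\ge L\tau^{2L-2}/2$. ∎

## Appendix E. Proof of Proposition 1

Take $X=e_1$, and let $\mathbb I$ denote rectangular identities.

(a) Put $m=\prod_l\mu_l$, $Y=-me_1$ and $W_l=\mu_l\mathbb I$. Then $\nabla_l=(2m^2/\mu_l)e_1e_1^\top$. A small step lowers the $(1,1)$ entry of each layer, and clipping restores it. The loss is $2m^2>0$, while negating one layer gives zero loss.

(b) Since Assumption 1 fails for every $r$, there are $i<j$ with $d_{i-1}>d_i$ and $d_{j-1}<d_j$. Put $Y=\frac12e_1$ and $W_l=\mathbb I$ for $l\notin\{i,j\}$. Choose $W_i$ and $W_j$ with all singular values equal to $1$ and with $W_ie_1=0$ and $W_j^\top e_1=0$. Then $WX=0$, and
$$\nabla_l=-(W_{L:l+1}^\top Y)(W_{l-1:1}X)^\top .$$
The first factor vanishes for $l<j$ and the second for $l>i$, so the gradient is zero. The loss is $1/8$. Taking $\frac12\mathbb I$ in the exempt layer and $\mathbb I$ elsewhere gives zero loss. ∎

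## Appendix F. Proof of Theorem 3

**Lemma 4 (Duality gap).** *Under Assumption 1, for every $\theta\in\mathcal S$ and every multiplier at $\theta$,*
$$\langle G,W\rangle+\bar\tau\|G\|_*\le9\sqrt d\,\bar\kappa\sum_l\tau_lg_l .$$

*Proof.* Replace $W_l$, $G$ and $N_l$ by $W_l/\tau_l$, $\bar\tau G$ and $\tau_lN_l$. This multiplies $\nabla_l$ and $R_l$ by $\tau_l$. We may thus assume that every $\tau_l=1$ and that $\prod_{l\ne r}\mu_l=1/\bar\kappa$. Put $\xi=\sum_lg_l$, $A=W_{L:r+1}$ and $B=W_{r-1:1}$.

**The gradient at layer $r$ is almost unattenuated.** In the notation of (2), let
$$U_l=\sum_{\nu_i>0}\nu_iu_iu_i^\top,\qquad V_l=\sum_{\nu_i>0}\nu_iv_iv_i^\top .$$
These are the projections of the symmetric matrices $W_lN_l^\top$ and $N_l^\top W_l$ onto the positive semidefinite cone. They satisfy $W_lV_l=U_lW_l$ and $V_l=W_l^\top U_lW_l$.

By (1),
$$W_lN_l^\top-N_{l+1}^\top W_{l+1}=W_lR_l^\top-R_{l+1}^\top W_{l+1}.$$
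Projection onto a closed convex set is nonexpansive, so $\|U_l-V_{l+1}\|_F\le g_l+g_{l+1}$.

Let $Q_l=I-W_{L:l+1}^\top W_{L:l+1}$. Then $0\preceq Q_l\preceq I$ and $Q_L=0$. The identities for $U_{l+1}$ and $V_{l+1}$ give
$$Q_lV_{l+1}=W_{l+1}^\top Q_{l+1}U_{l+1}W_{l+1}.$$
Consequently,
$$\|Q_lU_l\|_F\le\|Q_{l+1}U_{l+1}\|_F+g_l+g_{l+1}.$$
Summing over $r\le l<L$ gives $\|Q_rU_r\|_F\le2\xi$. Since $N_r=U_rW_r$ and $\nabla_r=R_r-N_r$, we obtain
$$\|(I-A^\top A)\nabla_r\|_F\le3\xi .$$
The same argument, applied to $(W_L^\top,\dots,W_1^\top)$ with $G^\top$ and the transposed multipliers, gives $\|\nabla_r(I-BB^\top)\|_F\le3\xi$.

**Passing to $G$.** Since $\nabla_r=A^\top GB^\top$,
$$\|A^\top(G-A\nabla_rB)B^\top\|_F=\|\nabla_r-A^\top A\nabla_rBB^\top\|_F\le6\xi .$$
As in Lemma 3(a), Assumption 1 now gives $\|G-A\nabla_rB\|_F\le6\bar\kappa\xi$. This matrix has rank at most $d$, so
$$\|G\|_*\le\|\nabla_r\|_*+6\sqrt d\,\bar\kappa\xi. \tag{17}$$

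**The gap at layer $r$.** Let $-\nabla_r=\Phi\Sigma\Psi^\top$ be a compact SVD. Its rank is at most $d$. Define
$$Z=\Phi\Psi^\top+(I-\Phi\Phi^\top)W_r(I-\Psi\Psi^\top).$$
Then $\|Z\|_2\le1$ and $\langle\nabla_r,Z\rangle=-\|\nabla_r\|_*$. Moreover,
$$W_r-Z=\Phi\Phi^\top W_r+(I-\Phi\Phi^\top)W_r\Psi\Psi^\top-\Phi\Psi^\top$$
has Frobenius norm at most $3\sqrt d$. Since $\langle N_r,W_r\rangle=\|N_r\|_*\ge\langle N_r,Z\rangle$,
$$\langle\nabla_r,W_r\rangle+\|\nabla_r\|_*=\langle\nabla_r,W_r-Z\rangle\le\langle R_r,W_r-Z\rangle\le3\sqrt d\,\xi .$$
Combine this with (17), using $\langle G,W\rangle=\langle\nabla_r,W_r\rangle$ and $\bar\kappa\ge1$. ∎

*Proof of Theorem 3.* Let $z_t=\mathcal L(\theta(t))-\min_{\mathcal B}f\ge0$. For $t\ge1$, take the multiplier at $\theta(t)$ supplied by Lemma 1, applied with $\beta'$ in place of $\beta$. By convexity and Lemma 4,
$$z_t\le\langle G,W\rangle+\bar\tau\|G\|_*\le9\sqrt{dL}\,\tau\bar\kappa\,g .$$
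Lemma 1 then gives
$$z_{t-1}-z_t\ge\alpha z_t^2,\qquad\alpha=\frac{\eta}{729\,dL\tau^2\bar\kappa^2}.$$
We also have $z_t\le2d\bar\tau\|G\|_2\le2d\beta'\le d/\eta$, so $\alpha z_t\le1$.

If $z_t=0$ there is nothing to prove. Otherwise, the calculation in (11) applies at each of the steps $1,\dots,t$ and gives $1/z_t\ge\alpha t/2$. This is the claimed bound. ∎
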